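# A Randomized Approximation Algorithm with Ratio Below Two for the Splittable Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the capacitated vehicle routing problem on an arbitrary undirected network with one depot. Any number of identical vehicles may be used, their capacity is part of the input, and a demand may be split among several vehicles. The best approximation ratio known is 2, and partitioning a traveling salesman tour cannot guarantee less, even if the tour is optimal. We give a randomized polynomial-time algorithm whose expected cost is at most $2-\delta_0$ times the optimum, where $\delta_0>0$ is a very small absolute constant. The capacity is never violated. The result also holds for unit demands.

## 1 Introduction

We are given a depot $r$, a set of $n$ customers, and a symmetric metric $w$ on these vertices, such as the shortest-path metric of an undirected network. Customer $v$ has a rational demand $D(v)>0$. A vehicle leaves the depot, delivers at most one unit in total, and comes back. Several vehicles may share a customer. The task is to serve all demands by tours of minimum total length. We refer to this problem as CVRP.

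The case of a tree is well understood. Hamaguchi and Katoh [12] obtained the ratio 1.5, using the fact that the number of vehicles crossing an edge is at least the demand behind it, rounded up. Asano, Katoh and Kawashima [2] improved the ratio to 1.35078. They first simplify the tree by reforming operations and then take the best of several strategies. Becker [4] reached 4/3, which is the limit of that lower bound. Mathieu and Zhou [15] gave an approximation scheme for unit demands and for polynomially bounded splittable demands.

For general networks, progress has been slower. Tour partitioning [1, 11], applied to the tour of Christofides [7], has ratio 2.5. Blauth, Traub and Vygen [5] lowered this to $2.5-1/3000$. Recently Zhao and Xiao [17] obtained the ratio 2 by constructing the tour with weighted matroid parity. Here partitioning reaches its limit, since it can lose a factor of 2 even on an optimal tour [14]. Friggstad, Grandoni and Mousavi [9] went below 2 for unit demands in the Euclidean plane.

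In this paper we go below 2 in every symmetric metric. Our algorithm is randomized, and its expected ratio is at most $2-\delta_0$ for an absolute constant $\delta_0>0$. This constant is extremely small, and we do not evaluate it.

We start from the construction of Zhao and Xiao, viewed as a cover of the customers by trees. In the spirit of [2], we reform these trees and compare several strategies. If no tree can be served more cheaply than partitioning predicts, most of the demand lies close to a few nearly shortest paths. If exchanges between trees and a few sampled tours also fail, the demand is concentrated in small clusters of about one vehicle load. The remaining difficulty is the rounding that also governs the tree case: a load slightly above one needs a second vehicle. Parity correction can pay for half of that vehicle, and when this is not enough, the clusters can be served separately.

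## 2 Preliminaries

The *height* of a vertex is $\ell(v)=w(r,v)$. We assume that customers have positive height. In the analysis we scale $w$ so that the optimal cost is 1.

Some optimal solution has an acyclic tour–customer incidence graph [8]. In it, fewer than $n$ tours serve a given customer together with another one. After fixing full direct trips, we may therefore assume $D(v)\le n+1$. We also assume that the total demand exceeds 1, since otherwise [7] applies.

We regard the demand as a continuum $\Omega$ of *particles*, with measure $D(v)$ located at $v$. The *load* $|X|$ of a set $X\subseteq\Omega$ is its measure. Its *mass* is
$$R(X)=\int_X 2\ell(p)\,dp ,$$
and $R=R(\Omega)$.

Fix an optimal solution with at most $m=\lfloor 2|\Omega|\rfloor+1$ tours. One exists because tours of load at most 1/2 can be concatenated. For an optimal tour $Q$, let $\Omega_Q$ be its particles and $h_Q$ its largest height, and put $\sigma=\sum_Q 2h_Q$. Since $R(\Omega_Q)\le 2h_Q\le w(Q)$, we have the following lower bound.

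**Lemma 1** *$R\le\sigma\le 1$.*

A *loaded walk* is a closed walk from $r$ with particles arranged in order at the vertices it visits. A *point* of the walk is a position in this order at a visited vertex. A *break* at a point $y$ inserts a trip to the depot and back, at cost $2\ell(y)$. A set of breaks is *feasible* if every resulting tour has load at most 1.

**Lemma 2** *Let a loaded walk $W$ carry $X\cup X'$, where $|X'|\le 1-k$ and $0<k\le1$. Its particles can be served at cost at most $w(W)+R(X)/k$.*

Proof. This is tour partitioning [1, 11]. Choose $u$ uniformly in $[0,k)$, and break wherever the cumulative load of $X$ is congruent to $u$ modulo $k$. The expected cost of the breaks is $R(X)/k$. Only polynomially many choices of $u$ give different break locations, so the best one can be found. □

We add $m+2$ copies of each customer, with zero demand. A *fork* with *tip* $z$ is a tree $T$ made of two trees that share only $z$, each containing its own copy of the depot. Other vertices may also occur in several copies. The *spine* is the path between the two depot copies. A *fork cover* is a family of forks with distinct tips in which every customer occurs. The particles of a customer are assigned to one occurrence.

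For the fork $T_j$ with tip $z_j$, let $M_j$ be the mass of its particles, and put
$$\ell_j=\ell(z_j),\qquad a_j=2\ell_j,\qquad val_j=2w(T_j)-a_j,\qquad val=\sum_j val_j .$$
A depth-first walk $W_j$ between the depot copies uses the spine once and every other edge twice. The spine has length at least $a_j$, so $a_j\le w(W_j)\le val_j$. By Lemma 2, a fork cover gives a solution of cost at most $val+R$.

**Lemma 3** *Given rewards $\pi(z)$ on the vertices, one can compute in polynomial time a fork cover such that*
$$\sum_j\bigl(2w(T_j)-\pi(z_j)\bigr)\le\sum_Q\bigl(2w(Q)-\pi(z_Q)\bigr)$$
*for every family of closed walks $Q$ through $r$ that together visit all vertices, and all distinct vertices $z_Q\ne r$ with $z_Q$ on $Q$.*

For $\pi=2\ell$ this yields the tour bound of Zhao and Xiao [17]. The proof in Appendix A uses their idea of reducing to matroid parity.

We fix sufficiently small rational constants $\xi$, $\lambda$ and $\varepsilon$, in this order, and put
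$$\nu=\xi^8,\quad \kappa=\lambda^8,\quad \tau=\varepsilon^{15},\quad \beta=\varepsilon^{19},\quad \delta=\varepsilon^{21}.$$
The notation $O(\cdot)$ hides absolute constants only.

## 3 Reforming Operations

We first work inside one fork and omit its index. Thus $\ell$ without an argument is the height of the tip. Let $d_T$ denote distance in $T$. The *saving* of a solution for the fork is $val+M$ minus its cost.

The algorithm tries all solutions constructed below, up to the end of Lemma 5, and those in Appendix B. Each is specified by a bounded number of points and offsets, so there are polynomially many cases. Let $g$ be the largest saving found. Partitioning $W$ shows that
$$g\ge w(\text{spine})-a\ge 0. \tag{1}$$
The fork is *paying* if $g>2\beta a$. It is *rich* if it is not paying and $M>(1+\varepsilon)a$. Through Lemma 5 we assume that it is neither. Then
$$\text{every feasible break set that we construct costs at least } M-2\beta a. \tag{2}$$

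The first operation changes the traversal. Let $p,q$ lie in the same one of the two trees. Go from $r$ to $p$, traverse this tree from $p$ to $q$, jump to $z$, and traverse the other tree. This walk has length at most $val+\ell+\ell(p)+w(q,z)-d_T(p,q)$. By Lemma 2,
$$d_T(p,q)\le \ell+\ell(p)+w(q,z)+2\beta a. \tag{3}$$

The second operation *mixes* two feasible break sets at a point $y$. It takes the breaks of the first before $y$, a break at $y$, and the breaks of the second after $y$. The result is feasible.

The *phase* of a particle is its cumulative load on $W$ modulo 1. Let $f(u)$ be the cost of breaking at all particles of phase $u$. The mean of $f$ is $M$, and $f\ge M-2\beta a$. Call a phase, and its particles, *regular* if $f(u)\le M+\varepsilon^3a$.

The irregular phases have measure at most $2\beta/\varepsilon^3<\tau$. Their particles have mass $O(\varepsilon^{16})a$, as one sees by subtracting from $M$ the integral of $f$ over the regular phases. A regular particle has height at most $(1+2\varepsilon)\ell$.

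A regular particle $b$ is *high* if $\ell(b)\ge(1-\varepsilon^2)\ell$. Let $C(b)$ be the set of the other breaks of its phase. If $b$ is high, then
$$M\ge(1-2\varepsilon^2)a\quad\text{and}\quad C(b)\text{ costs at most }2\varepsilon a. \tag{4}$$

**Lemma 4** *A fork that is neither paying nor rich can be classified as one of the following.*

- *A **tight** fork has $M\ge(1-2\varepsilon^2)a$. It has a point $b$ with $d_T(b,z)=O(\varepsilon)\ell$ and a break set $C$ of cost $O(\varepsilon)a$ such that $C\cup\{b\}$ is feasible.*
- *A **donor** has load less than $\varepsilon^6/2$ within distance $\varepsilon^3\ell$ of $z$. It has a solution of cost at most $val+M+(1-\varepsilon^2+\varepsilon^3)a$ in which a tour of load at most $2\tau$ visits $z$.*

Proof. Let $z$ also denote the point where $W$ passes from one tree to the other. Let $y^-$ be the last point before $z$, and $y^+$ the first point after $z$, of height at most $(1-\varepsilon^2)\ell$.

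**Case 1:** The load between $y^-$ and $z$ and the load between $z$ and $y^+$ are both at least $\tau$. Then there are high particles $b^-$ before $z$ and $b^+$ after $z$. Mix the phase of $b^+$ with the phase of $b^-$ at $z$. By (4), the fork is tight with $b=z$.

**Case 2:** The load within distance $\varepsilon^3\ell$ of $z$ is at least $\varepsilon^6/2$. The fork is again tight. This case is proved in Appendix B.

**Case 3:** Neither case applies. By symmetry, let the load between $y^-$ and $z$ be less than $\tau$. Choose a regular phase for which the next break after $z$, or the end of $W$, comes within load $\tau$. Add a break at $y^-$. This shows that the fork is a donor. □

For a tight fork, let $e^-$ and $e^+$ be the breaks of $C$, or ends of $W$, nearest to $b$ on its two sides. Both have height $O(\varepsilon)\ell$. The *half* $A^\pm$ is the part of $W$ between $e^\pm$ and $b$, and it has load at most 1. Let $P^\pm$ be the path in $T$ from $e^\pm$ to $b$.

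**Lemma 5** *A tight fork has the following properties.*

*(a) The particles that are irregular or lie outside both halves have mass $O(\varepsilon)a$.*

*(b) Each $P^\pm$ has length $\ell\pm O(\varepsilon)\ell$, and their common part has length $O(\varepsilon)\ell$.*

*(c) Every regular particle of $A^\pm$ is within distance $O(\varepsilon)\ell$ of $P^\pm$.*

*(d) If $s,p$ are regular particles of one half and $p$ lies between $s$ and $b$, then $w(s,p)\le\ell(p)-\ell(s)+O(\varepsilon)\ell$.*

Proof. (a) For any phase, its breaks inside the two halves form a feasible set together with $C$. By (2), these breaks cost at least $M-O(\varepsilon)a$. Integrate over the phase.

(b) The upper bound on the length follows from (3) with $q=z$, and the lower bound from the heights of the endpoints. An edge of both paths is traversed once before and once after $b$, so it separates $b$ from the spine. Such edges have total length at most $d_T(b,z)$.

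(c) By symmetry let $p\in A^-$, and let $y$ be a point between $p$ and $b$. The breaks of $C$ up to $e^-$, a break at $y$, and the later breaks of the phase of $p$ form a feasible set. It costs at most $M+2\ell(y)-2\ell(p)+O(\varepsilon)a$. Hence
$$\ell(y)\ge\ell(p)-O(\varepsilon)\ell. \tag{5}$$
Let the tree path from $p$ to $P^-$ end at $x$ and have length $t$. The walk from $p$ to $b$ passes through $x$, so (5) applies to $x$.

The solution given by $C\cup\{b\}$ costs at most $val+M+O(\varepsilon)a$. Its tour for $A^-$ contains the path from $x$ to $p$ twice. Delete one copy of this path and the edge $br$, and add the edges $bx$ and $pr$. The tour remains connected and Eulerian. By (b), $w(b,x)\le\ell(b)-\ell(x)+O(\varepsilon)\ell$. The cost therefore falls by at least
$$t+\ell(x)-\ell(p)-O(\varepsilon)\ell\ge t-O(\varepsilon)\ell.$$
Since the fork is not paying, $t=O(\varepsilon)\ell$.

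(d) By (b) and (c), $w(s,p)\le|\ell(p)-\ell(s)|+O(\varepsilon)\ell$. Now use (5). □

The last operation acts on several walks. It lets us treat a very small ball of demand as a single customer. Here and in Lemma 13, edges are viewed as line segments, so that balls are connected.

**Lemma 6** *Let $Z_1,Z_2,\dots$ be sets of at most $N$ vertices, called centers, with scales $\ell_j$ such that $\ell(c)\ge\eta\ell_j$ for $c\in Z_j$. Let $0<\zeta<1$, and suppose that the regions within distance $\sqrt\zeta\,\ell_j$ of $Z_j$ are disjoint and avoid $r$. For $c\in Z_j$, let $X_c$ be a set of positive load within distance $\zeta\ell_j$ of $c$. These sets are disjoint, and their particles are called marked.*

*Suppose that loaded walks of total length $L$ carry $\Omega$. Each walk requests some load from at most $N$ centers that it visits, and the requests at $c$ sum to $|X_c|$. Then the walks can be reformed in polynomial time so that each carries exactly its requested total of marked load. The additional length is*
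$$L\cdot O\!\left(\frac{N}{\ln(1/\zeta)}+\frac{N^2\sqrt\zeta}{\eta}\right).$$

Proof. Let $L_j$ be the length of the walks in the $j$-th region. Let $n_j(t)$ count their entries into the set of points within distance $t$ of $Z_j$. The integral of $n_j$ over $(\zeta\ell_j,\sqrt\zeta\ell_j)$ is at most $L_j$. Hence some $t$ in this interval satisfies $t\,n_j(t)\le 2L_j/\ln(1/\zeta)$.

Each component of the corresponding set has diameter at most $2Nt$. Replace each maximal subwalk inside a component by a shortest connection of its ends. Join the removed subwalks of that component into one closed walk. This costs at most $4Nt\,n_j(t)$.

The new closed walk carries all marked particles of its component. Cut it into consecutive portions with the requested marked loads, and insert each portion into the walk that requested it. Each insertion costs at most $4N\sqrt\zeta\,\ell_j$. A walk visiting $Z_j$ has length at least $\eta\ell_j$, which gives the second term. □

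## 4 Approximation Algorithm

The algorithm runs seven strategies and returns the cheapest solution. A strategy *fails* if its expected cost exceeds $2-\delta$. Strategies 2–7 share one random sample of particles, and their expectations are conditional on it.

**Theorem 1** *There is an absolute constant $\delta_0>0$ such that CVRP with one depot, a symmetric metric and splittable demands has a randomized polynomial-time algorithm with expected cost at most $2-\delta_0$ times the optimum. Its output is always feasible. The same holds for unit demands and any integer capacity.*

Proof. Strategy 1 is deterministic and costs at most 2. If it does not fail, we are done. Otherwise, by Lemma 7, the sample is good with probability at least 1/2. For a good sample, Lemmas 8–13 show that Strategies 2–7 cannot all fail. Thus we may take $\delta_0=\delta/2$. For unit demands, keep the routes and reassign the customers by an integral flow. □

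**Strategy 1:** Apply Lemma 3 with $\pi=2\ell$, and partition the walks of the forks.

This gives the bound of [17], namely $2-\sigma+R\le 2$. From now on we assume that it fails, so that
$$\sum_Q\bigl(2h_Q-R(\Omega_Q)\bigr)\le\delta. \tag{6}$$
A particle of $\Omega_Q$ is *upper* if its height is at least $(1-\varepsilon)h_Q$. If $u_Q$ is the upper load of $Q$, then (6) gives
$$\sum_Q 2h_Q(1-u_Q)\le\delta/\varepsilon. \tag{7}$$

Draw $\lceil|\Omega|/\varepsilon\rceil$ independent uniform particles. For each, add a vertex of zero demand at its location, called a *sample*. Apply Lemma 3 with reward $(1+\beta)2\ell(z)$ for samples and $(1-\beta)2\ell(z)$ for other vertices. Below, $T_j$ denotes this fork cover, and $J$ is the set of forks whose tips are samples.

For the analysis, cut each $\Omega_Q$ along $Q$ into *windows* of load $\varepsilon^6$ and a remainder. A particle $p$ is *bad* if it is in a remainder, or if the part of $Q$ spanned by its window is longer than $\varepsilon^3\ell(p)$. A sample is bad if its particle is bad or its window contains another sample.

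**Lemma 7** *With probability at least 1/2, the heights of the bad samples sum to $O(\varepsilon^2)$ and*
$$val-\beta\sum_{j\in J}a_j+\beta\sum_{j\notin J}a_j\le 2-(1+\beta)R+O(\beta\varepsilon^2). \tag{8}$$

Proof. Bad particles have mass at most $\varepsilon^6+2\varepsilon^3$. There are at most $2/\varepsilon$ samples per unit of load, and a given sample shares its window with probability at most $2\varepsilon^5$. So the first sum has expectation $O(\varepsilon^2)$.

Let $z_Q$ be the first sample drawn in $\Omega_Q$. If there is none, take a private copy of a highest vertex of $Q$. In the first case, $2\ell(z_Q)$ has conditional expectation at least $R(\Omega_Q)$. The second case has probability at most
$$e^{-|\Omega_Q|/\varepsilon}\le 1-|\Omega_Q|+e^{-1/\varepsilon}.$$
By (6), the nonnegative quantity $\sum_Q((1+\beta)2h_Q-\pi(z_Q))$ has expectation $O(\delta+\beta e^{-1/\varepsilon})=O(\beta\varepsilon^2)$. Apply Markov's inequality to both sums, and then Lemmas 1 and 3. □

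Fix a sample with these properties, which we call *good*. In each of Lemmas 8–12 we assume that the strategies described so far fail. From (8) and $\sum a_j\le val$ we get
$$val\le3,\qquad val+R\le 2+O(\beta). \tag{9}$$

**Strategy 2:** Serve each fork by its best solution from Section 3. The cost is $val+R-\sum g_j$.

**Strategy 3:** Cut the particles of each $W_j$ into consecutive *blocks* of load $\varepsilon^{11}$ and a remainder. Join a donor $j\in J$ to a block of another fork if the whole block is within distance $3\varepsilon^3\ell_j$ of $z_j$. Find a matching that maximizes the sum $\Lambda$ of $a_j$ over the matched donors.

Make each fork *passive* independently with probability 1/2. Partition each passive fork into loads of at most $1-4\tau$, with a uniform offset.

A matched donor is *used* if it is not passive and its block receives such a break, say at $p$. Serve a used donor as in Lemma 4, and cut its nearly empty tour at $z_j$. The two parts, each extended by an edge $z_jp$, replace the two depot edges of the break. A tour receives at most two such parts, so it remains feasible. Serve all other forks by Lemma 2.

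**Lemma 8** *The sum of $a_j$ over the donors in $J$ is $O(\varepsilon^2)$.*

Proof. A matched donor is used with probability at least $\varepsilon^{11}/4$. Its use changes the cost by at most
$$(1-\varepsilon^2+\varepsilon^3)a_j+2w(z_j,p)-2\ell(p)\le-\varepsilon^2a_j/2 .$$
By (9), the expected cost is at most $2+O(\tau)-\varepsilon^{13}\Lambda/8$. Hence $\Lambda=O(\varepsilon^2)$.

Call a particle $p$ *awkward* if it is in no block, or if its block spans a subwalk longer than $\varepsilon^3\ell(p)$. Since $\sum w(W_j)\le3$, awkward particles have mass $O(\varepsilon^8)$.

Discard the donors whose tips are bad. The remaining tips have disjoint windows, each within distance $\varepsilon^3\ell_j$ of its tip. Discard also the donors whose windows contain awkward load at least $\varepsilon^6/4$. The discarded donors have $\sum a_j=O(\varepsilon^2)$.

The window of each remaining donor has load at least $\varepsilon^6/2$ in other forks. Thus it has load at least $\varepsilon^6/4$ in blocks joined to that donor. Blocks have load $\varepsilon^{11}$, so Hall's condition holds for these donors. Their sum of $a_j$ is therefore at most $\Lambda$. □

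From now on we reserve the word tight for tight forks in $J$.

**Lemma 9** *We have $\sum g_j=O(\beta)$, and the sum of $a_j+M_j$ over all forks that are not tight is $O(\varepsilon)$.*

Proof. The failure of Strategy 2 and (8) give
$$\sum_{j\in J}\left(M_j-a_j+\frac{g_j}{\beta}\right)+\sum_{j\notin J}\left(M_j+a_j+\frac{g_j}{\beta}\right)\le O(\varepsilon^2).$$
This proves the first claim. In the first sum, a tight fork contributes at least $-2\varepsilon^2a_j$, and the donors together contribute at least $-O(\varepsilon^2)$. A paying fork contributes at least $M_j+a_j$, and a rich fork at least $\varepsilon(M_j+a_j)/3$. Donors have $M_j\le2a_j$, so the second claim follows. □

Let $\eta\in\{\kappa,\nu\}$. A regular particle $p$ in a half of a tight fork $j$ is *typical* if

(i) $\ell(p)\ge\eta\ell_j$,

(ii) the load between $p$ and $b$ is at least $\eta$, and

(iii) the particles of that half within load $\eta$ of $p$, on the side away from $b$, have mass at least $\eta^2a_j$.

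Conditions (i) and (ii) exclude mass $O(\eta)a_j$. For (iii), cut the half into $O(1/\eta)$ intervals of load at most $\eta$. In each interval, the particles violating (iii) have mass at most $\eta^2a_j$, by (iii) for the one nearest to $b$. By Lemmas 5(a) and 9, all but $O(\eta)$ of the mass is typical.

Two tight forks $j,k$ are *close* if they have typical particles at distance at most $\eta^2\max(\ell_j,\ell_k)/2$.

**Strategy 4:** For each value of $\eta$, take a maximal matching of close forks. Serve the matched pairs as in the next proof, and the other forks by Lemma 2. Keep the cheaper of the two solutions.

The *territory* $Y_j$ of an unmatched tight fork is the set of its typical particles. It has load at most 2, and its heights lie in $[\eta\ell_j,2\ell_j]$.

**Lemma 10** *For each $\eta\in\{\kappa,\nu\}$, the mass outside the territories is $O(\eta)$. Distinct territories $Y_j,Y_k$ are more than $\eta^2\max(\ell_j,\ell_k)/2$ apart.*

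Proof. The second claim follows from maximality. Let $j,k$ be matched, with $\ell_j\ge\ell_k$, and let $p,p'$ be their nearby typical particles. Reversing walks if necessary, assume that both lie in first halves.

In fork $k$, use its set $C$ and the phase of $p'$. The tour that ends with the edge $p'r$ has load at most $1-\eta$. In fork $j$, use its set $C$ and a uniform phase. So far the expected cost exceeds $val_j+M_j+val_k+M_k$ by at most $O(\varepsilon)a_j$.

Suppose that the random phase is regular and has a break $s$ between $e^-$ and $p$. Let $s^-$ be the point at load $\eta$ before $s$, or $e^-$ if that is later. Extend the tour ending at $p'$ by going to $s$, following $W_j$ backwards to $s^-$, and returning to the depot. The tour of fork $j$ that ended at $s$ now ends at $s^-$. By Lemma 5(d), this saves
$$\ell(p')+\ell(s)-w(p',s)-2\ell(s^-)\ge 2\ell(s)-2\ell(s^-)-2w(p,p')-O(\varepsilon)a_j .$$

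When we integrate over $s$, the first two terms telescope to the mass in (iii), up to $O(\varepsilon)a_j$. Omitting irregular phases loses at most their mass. For the best phase, the net saving is thus at least $\eta^2a_j/4$.

By (9), the matched forks have $\sum a_j=O(\beta/\eta^2)$. Their mass is therefore $O(\eta)$. □

We next use the territories for $\eta=\kappa$. Put $\zeta=\sqrt\varepsilon$ and $N=\lceil\kappa^{-7}\rceil$. Through Lemma 11, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$ for fixed $\lambda$, uniformly over all instances.

In each $Y_j$, choose by enumeration at most $2\kappa^{-3}$ particle locations as centers, maximizing the mass of $Y_j$ within distance $\zeta\ell_j$ of them. Mark these particles, and divide them into sets $X_c$ as in Lemma 6. Drop centers with no load.

The unmarked mass is $O(\kappa)$. Indeed, suppose that $n_j$ optimal tours have upper particles in $Y_j$. Each spends length at least $\kappa^2\ell_j/2$ within distance $\kappa^2\ell_j/4$ of $Y_j$, and these neighborhoods are disjoint. Thus $\sum n_j\ell_j\le2/\kappa^2$, and the territories with $n_j>\kappa^{-3}$ have mass $O(\kappa)$. By Lemma 5(d), the upper particles of one tour in $Y_j$ fit into two balls of radius $O(\varepsilon)\ell_j$. Particles that are not upper are negligible by (7).

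We now split the forks into a *base* $K$ and a forest $F$. For a tight fork, the base walk follows $P^-$ and $P^+$, joins $e^\pm$ to the depot, and makes detours to the fork's centers. For any other fork, the base walk is the spine. The remaining tree edges form $F$, which we root at the base. By (1), (9) and Lemmas 5 and 9,
$$w(K)\le R+o(1),\qquad w(K)+2w(F)\le 2-R+o(1). \tag{10}$$

The next strategy samples trees from a linear program and completes them with a forest. This technique comes from [6] and was applied to vehicle routing in [10]. Our program has two kinds of *items*. Each item $i$ has a set $S_i$ of required vertices, a root in $S_i$, and a constant $b_i$.

- A *tour item* has as $S_i$ either $\{r\}$ or a nonempty set of at most $N$ centers, with any root. Its constant is $b_i=\min_{v,v'\in S_i}(\ell(v)+\ell(v')-w(v,v'))$.
- The *leg item* of a center $c$ has $S_i=\{r,c\}$, root $r$, and $b_i=-2\ell(c)$.

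The nonnegative variables are a weight $x_i$, arc capacities $\phi_i$, coverages $t_{iv}\le x_i$, and, for tour items, loads $y_{ic}$ for the centers $c\in S_i$. The constraints are as follows.

- Under $\phi_i$, inflow is at least outflow at every vertex except the root. The maximum flow from the root to any other vertex $v$ is at least $t_{iv}$.
- We have $t_{iv}=x_i$ for $v\in S_i$, and $\sum_i t_{iv}\ge1$ for every customer $v$.
- Tour items satisfy $x_i\le m$, $\sum_c y_{ic}\le x_i$, $y_{ic}\le|X_c|x_i$ and $\sum_i y_{ic}\le|X_c|$.
- The leg item of $c$ satisfies $x_i\le|X_c|/\lambda$.

We minimize
$$\Phi=\sum_i\bigl(2w(\phi_i)+b_ix_i\bigr)-\sum_{i,c}2\ell(c)y_{ic}.$$
This program has polynomial size. If $x_i>0$, Theorem 3 in Appendix A gives a random tree that contains $S_i$, has expected length at most $w(\phi_i)/x_i$, and contains $v$ with probability at least $t_{iv}/x_i$.

**Strategy 5:**

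1. For each tour item, make $m$ independent trials with success probability $\lambda^2x_i/m$. On success, draw its tree $B$ and turn it into a closed walk through $r$ of length at most $2w(B)+b_i$. This walk requests $(1-\lambda^4)y_{ic}/x_i$ at $c$, as far as load remains there.
2. Regard the remaining marked load as located at the centers on the base walks. Partition these walks into loads of at most $1-\lambda^4$, with independent uniform offsets. This defines their requests.
3. Consider each depot edge of a break at $c$, and let $i$ be the leg item of $c$. Independently with probability $\lambda^2x_i/(2|X_c|)$, draw its tree $B$ and replace the edge by a walk through $B$ from $r$ to $c$. This adds at most $2w(B)-2\ell(c)$.
4. Delete from $F$ the parent edge of each vertex located at the depot or on a drawn tree. Double the remaining edges and attach them to the walks. All customers are now visited.
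5. Load the particles on the walks arbitrarily. Apply Lemma 6, and then Lemma 2 with $k=\lambda^4$ to the unmarked particles.

A particle is *useful* if it is marked and upper. An optimal tour $Q$ is *proper* if $w(Q)\le h_Q/\kappa$ and its useful load is at least $1-\lambda$. By (7) and the bound on unmarked mass, the other tours have $\sum h_Q=O(\lambda)$.

The *middle* of a proper tour is what remains of its useful particles after removing the first and the last $\lambda$ units. Let $\Delta_Q$ be its diameter.

**Lemma 11** *The sum of $\Delta_Q$ over proper tours is $O(\lambda)$.*

Proof. We first bound $\Phi$. Cut a proper tour at a uniform particle among its first $\lambda$ useful units, and at one among its last $\lambda$ useful units. Add detours to the centers of its useful particles. A territory containing such a particle has $h_Q/3\le\ell_j\le h_Q/\kappa$. By the disjoint neighborhoods above, there are $O(\kappa^{-3})$ such territories. Hence there are at most $N$ centers, and the detours cost $o(1)h_Q$.

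Use the two outer paths as leg items. Use the inner path as a tour item, with its useful load, which is at least $1-3\lambda$. The expected weight of the leg item of $c$ is at most $|X_c|/\lambda$. The contribution of $Q$ to $\Phi$ is at most
$$2w(Q)+(2h_Q-\Delta_Q)-4h_Q-2h_Q+O(\lambda)h_Q .$$
Use every other optimal tour as a tour item with $S_i=\{r\}$. Taking expectations gives a feasible solution, so
$$\Phi\le 2-2R-\sum\Delta_Q+O(\lambda). \tag{11}$$
The terms $2w(\phi_i)+b_ix_i$ of an optimal solution are nonnegative, and by (11) their sum is $O(1)$.

Now consider the sampling. Before truncation, the requests at $c$ in Step 1 are independent. Each is at most $|X_c|$, and their total mean $\mu$ is at most $\lambda^2|X_c|$. The expected granted load is therefore at least $|X_c|(1-e^{-\mu/|X_c|})\ge(1-\lambda^2)\mu$. The expected number of breaks at $c$ is $(1\pm O(\lambda^2))|X_c|$. Thus every item is drawn $(1\pm O(\lambda^2))\lambda^2x_i$ times in expectation.

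Fix a customer $v$. Ignoring some of its coverage at random, we may assume that its total coverage is exactly 1. Let $n_v$ count the drawn trees that cover it. Then $E[n_v]=\lambda^2\pm O(\lambda^4)$.

The trials of Step 1 are independent. Given their outcome, different forks are independent, and the legs contribute at most $2\lambda^2$ to the mean of $n_v$. A fork has at most three breaks, and each of their edges is replaced independently with probability at most $\lambda$. Hence $E[n_v(n_v-1)]=O(\lambda^3)$, and
$$\Pr[n_v\ge1]\ge\lambda^2-O(\lambda^3).$$

Step 5 costs $o(1)+O(\kappa/\lambda^4)$ in expectation. The total expected cost is therefore at most
$$w(K)+2(1-\lambda^2)w(F)+R+\lambda^2\Phi+O(\lambda^3).$$
By (10), the first two terms sum to at most $2-R-\lambda^2(2-2R)+o(1)$. By (11), the cost is at most $2-\lambda^2\sum\Delta_Q+O(\lambda^3)$, and the lemma follows. □

For the last two strategies we use the territories for $\eta=\nu$, and put $\zeta=3\sqrt\lambda$. A *core* is a subset of some $Y_j$ of load $1-\xi^4$ that lies within distance $\zeta\ell_j$ of a particle location $c$ of $Y_j$, its center. A territory has at most two disjoint cores. By enumeration, choose disjoint cores $X_c$ that maximize
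$$S=\sum_c2\ell(c).$$
Only their particles are now marked. We represent the centers by distinct vertex copies.

By Lemma 11, the optimal tours that are not proper or have $\Delta_Q>\sqrt\lambda h_Q$ satisfy $\sum h_Q=O(\sqrt\lambda)$. By Lemma 10, those whose middle has load more than $\xi^4/2$ outside the territories satisfy $\sum h_Q=O(\xi^4)$. The middle of every other tour meets only one territory, by its small diameter, and so contains a core. Thus $S\ge\sigma-O(\xi^4)$.

The cores have mass at least $(1-O(\xi^4))S$. It follows that $S\le1+O(\xi^4)$ and that the unmarked mass is $O(\xi^4)$.

**Strategy 6:** Apply Lemma 3 with reward $4\ell(c)$ at centers and zero elsewhere. For each center that is not a tip, add the fork consisting of two edges $rc$. Let $H$ be the union of all these forks. Add one more edge $rc$ for every center, and then a minimum-cost matching of the vertices of odd degree. Call the resulting connected Eulerian graph $G$.

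Remove from $G$ the spines through the centers and the additional edges $rc$. The odd vertices of the remainder are the centers and possibly $r$. The remainder therefore contains edge-disjoint paths pairing these vertices. With the additional edges, these paths form closed walks through $r$, each ending its depot edges at one or two centers.

Each of these closed walks requests one third of the cores at those centers. Each spine requests two thirds of its own core. Splice all unused edges of $G$ into the walks. Every walk requests at most 2/3 in total. Apply Lemma 6 with $N=2$, and then Lemma 2 with $k=1/3$.

The *gain* of a pair of centers is $\ell(c)+\ell(c')-w(c,c')$.

**Lemma 12** *We have $S\ge1-O(\xi^4)$, and every matching of centers has total gain $O(\xi^4)$.*

Proof. The numbers $|X_c\cap\Omega_Q|$ form a fractional bipartite matching between cores and optimal tours. Draw a matching with these marginals. Let each matched tour make a detour to its center, and give each unmatched center a direct round trip. The expected total length is at most $1+O(\xi^4)$. Lemma 3 now gives $w(H)\le1+O(\xi^4)$.

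The strategy costs at most $w(G)+O(\xi^4)$. We bound its parity correction in two ways. First, it costs at most half of a traveling salesman tour [7], hence at most 1/2.

Second, take a matching of centers with total gain $\Gamma$. We can correct parity by duplicating the edges of $H$ outside the spines through the centers, adding this matching, and joining the unmatched centers to $r$. This costs at most $(w(H)-S)+(S/2-\Gamma)$. Hence
$$w(G)\le\min\left\{\frac32+\frac S2,\ 2-\Gamma\right\}+O(\xi^4),$$
and both claims follow. □

**Strategy 7:** Take a maximal matching among the pairs of centers with $w(c,c')\le(1-\xi^2)(\ell(c)+\ell(c'))$, and discard the matched centers. Give each remaining center $c$ an *outer ball* of radius $(1-\xi^2)\ell(c)$ and an *inner ball* of radius $(1-\xi)\ell(c)$. The outer balls are disjoint and avoid $r$.

Serve each inner ball of total demand at most 1 by one Christofides tour. Serve all other customers by doubling a minimum spanning tree on them and $r$, and applying Lemma 2.

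**Lemma 13** *If Strategies 1–6 fail for a good sample, Strategy 7 costs at most $3/2+O(\xi)$.*

Proof. By Lemma 12, the remaining centers have $\sum2\ell(c)\ge1-O(\xi^2)$. A *visit* to $c$ is a maximal subwalk of an optimal tour inside its outer ball that reaches its inner ball. Let $n_c$ be the number of visits. One visit reaches $c$ and has length at least $2(1-\xi^2)\ell(c)$. Every other visit has length at least $2(\xi-\xi^2)\ell(c)$. Since the optimal cost is 1,
$$\sum_c(n_c-1)\ell(c)=O(\xi). \tag{12}$$

Call $c$ *private* if $n_c=1$. The private centers have $\sum2\ell(c)\ge1-O(\xi)$. The inner ball of a private center is served entirely by one optimal tour $Q_c$, so its demand is at most 1. The tours $Q_c$ are distinct, since each carries a whole core. The Christofides tours for private centers thus cost at most 3/2 in total.

The visits to the other centers have total length $O(\xi)$. Joining both ends of each visit to $r$ costs at most $4\ell(c)$ per visit. By (12), the Christofides tours for these centers cost $O(\xi)$.

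Finally, split each $Q_c$ into two walks from $r$ to $c$. Truncate each after its last vertex outside the inner ball, which removes length at least $(1-\xi)\ell(c)$. Together with the other optimal tours, the truncated walks connect all remaining customers to $r$ at cost $O(\xi)$. The remaining particles are unmarked or belong to cores that are not private, so their mass is $O(\xi)$. Serving them costs $O(\xi)$. □

## 5 Lower Bound

Our algorithm changes the order in which customers are served. This is necessary, as is known from [14]. For completeness we give a short example.

**Theorem 2** *There are instances with a shortest traveling salesman tour whose best partition costs asymptotically twice the optimum.*

*Proof:* Put the depot at level 0, put $2k$ customers of demand $1/(2kL)$ at each level $1,\dots,L$, and put one customer of demand $k-1$ at level $L+1$. The distance between distinct vertices is the maximum of 1 and their difference in level. Then $k$ tours of length $2(L+1)$ serve all demands.

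Consider the tour that visits $2k-1$ customers per level on the way up and one per level on the way down. All its edges have length 1, so it is a shortest tour, of length $2kL+2$. Any partition of it has at least $k-2$ breaks at the top customer. The ratio is at least
$$\frac{2kL+2+2(k-2)(L+1)}{2k(L+1)},$$
which tends to 2 as $k$ and $L$ grow. □

## 6 Conclusions

We have shown that single-depot CVRP with splittable or unit demands has a randomized approximation ratio below 2 in every symmetric metric. The result is qualitative. The constant $\delta_0$ is tiny, and the enumerations give the running time a large exponent. A substantial numerical improvement and a deterministic algorithm remain open.

## Appendix A: Branchings and Matroid Parity

**Theorem 3** ([3, 16]) *Let $\phi$ be nonnegative rational arc capacities such that inflow is at least outflow at every vertex except a root $s$, and let $x>0$ be rational. In polynomial time one can find out-arborescences rooted at $s$, not necessarily spanning, with nonnegative weights summing to $x$ and the following properties. The total weight using an arc is at most its capacity. The total weight containing $v\ne s$ is at least the minimum of $x$ and the maximum $s$–$v$ flow.*

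**Theorem 4** ([13]) *Let the elements of a graphic matroid be partitioned into weighted pairs. A minimum-weight base that is a union of pairs can be found in polynomial time, if one exists.*

**Proof of Lemma 3.** Let $U$ contain two copies $v_1,v_2$ of each vertex $v\ne r$. Form a graph $G_1$ on $U\cup\{r\}$, and a disjoint graph $G_2$ on a copy of $U$ and a new vertex $t$. Their edges, which may be parallel, come in the following pairs.

- For distinct $u,v\in U$, pair the edge $uv$ of $G_1$ with the edge $uv$ of $G_2$, with weight $2w(u,v)$.
- For distinct $u,v\in U$, pair edges $ru$ and $rv$ of $G_1$, with weight $2\ell(u)+2\ell(v)$.
- For each vertex $z\ne r$, pair the edges $z_1t$ and $z_2t$ of $G_2$, with weight $-\pi(z)$.

A base is a spanning tree in each graph. The chosen pairs of the first kind thus form a forest on $U$. Each component of this forest has exactly one chosen edge to $r$ and exactly one to $t$. A chosen pair of the third kind joins two components into a fork with tip $z$. The weight of the base is $\sum_j(2w(T_j)-\pi(z_j))$.

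Conversely, shortcut the given walks so that each vertex occurs once and $z_Q$ stays on $Q$. Replace every vertex by its two consecutive copies, and cut $Q$ between the copies of $z_Q$. The resulting paths give a base of weight at most $\sum_Q(2w(Q)-\pi(z_Q))$. Apply Theorem 4. □

## Appendix B: Proof of Case 2 of Lemma 4

The irregular particles within distance $\varepsilon^3\ell$ of $z$ have load $O(\varepsilon^{16})$. By symmetry, the regular ones before $z$ have load at least $\varepsilon^6/6$. Choose three of them, $b_1,b_2,b_3$, in this order, with load at least $2\tau$ between consecutive ones. All three are high.

The load between $b_1$ and $b_3$ is less than 1. Otherwise $C(b_1)$ has a break between them. Mixing the phase of $b_3$ with that of $b_1$ at this break would cost at most $4\varepsilon a$, contrary to (2).

Let $x$ be the vertex where the tree path from $b_3$ reaches the spine. The walk passes through $x$ between $b_3$ and $z$. Applying (3) to the paths from the depot to $b_3$ and to $z$ gives
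$$d_T(b_3,z)\le 2(\ell-\ell(x))+O(\varepsilon^3)\ell .$$
If $\ell(x)\ge(1-40\varepsilon)\ell$, the fork is tight with $b=b_3$ and $C=C(b_3)$. We show that otherwise it is paying.

Let $y$ be the last point before $z$ of height at most $(1-20\varepsilon)\ell$. The load between $y$ and $z$ is less than $\tau$. Otherwise this part contains a regular particle $p$, and the other breaks of its phase cost at most $22\varepsilon a$. Mixing the phase of $p$ with that of $b_3$ at $x$ would then cost at most $(1-16\varepsilon)a$, contrary to (2) and (4).

Cut $W$ at $b_2$, $y$ and $z$ into four parts $W_1,W_2,W_3,W_4$. Form two loaded walks:

- $U_1$ follows $W_1$, jumps to $z$, follows $W_3$ backwards, and goes to $r$.
- $U_2$ goes from $r$ to $y$, follows $W_2$ backwards, jumps to $z$, and follows $W_4$.

Their total length exceeds $w(W)$ by $2\ell(y)+2w(b_2,z)\le(1-20\varepsilon+\varepsilon^3)a$.

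In $U_1$, use the breaks of $C(b_3)$ in $W_1$. The last tour has load at most $(1-2\tau)+\tau$.

For $U_2$, note that $C(b_1)$ has no break inside $W_3$, because such a break would be too expensive for (4). If it has none in $W_2$ either, its breaks in $W_4$ are feasible for $U_2$.

Otherwise let $e$ be its first break in $W_2$. The load between $b_2$ and $e$ is at most $1-2\tau$. Choose a regular phase $u$ for which the next break after $z$, or the end of $W$, comes within load $\tau$. Mix $u$ with the phase of $b_1$ at $e$. By (2), the breaks of $u$ before $e$ cost at least $M-2\beta a-2\varepsilon a$. Since $u$ is regular, its breaks after $e$ cost at most $3\varepsilon a$. Use the breaks of $C(b_1)$ in $W_2$ and those of $u$ in $W_4$. The tour containing the jump has load at most $(1-2\tau)+\tau$, and all other tours are feasible.

In both cases the breaks cost at most $7\varepsilon a$. The solution therefore costs at most $val+(1-12\varepsilon)a$. By (4), its saving exceeds $2\beta a$, a contradiction. □
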